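# Errors add up: Sharp stability of inexact high-order proximal iterations for weakly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-level smoothing methods evaluate the high-order proximal operator (HOPE) only approximately, and for orders $1<p<2$ this operator can expand distances. This paper asks whether lower-level errors are therefore amplified at every iteration. For convex costs and every $p>1$, we show that any number of HOPE steps multiplies distances by at most $C_p=p/(2\sqrt{p-1})$, up to an additive multiple of the first step length. For weakly convex costs and $1<p\le2$, we extend this bound to inexact iterations. The errors enter through their sum, and the only exponential factor comes from negative curvature. As a consequence, the $p$-gradient flow is Lipschitz in its initial point, and HOPE approximates it to first order without any smoothness assumption. For $1<p<2$, the constant $C_p$ is optimal and the additive term cannot be removed: there is a convex function on the plane for which arbitrarily close starting points lead to two fixed, distinct minimizers.

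## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n}\varphi(x),$$
where $\varphi$ is proper, lower semicontinuous (lsc), and $\rho$-weakly convex, i.e., $\varphi+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge0$. For $p>1$ and $\gamma>0$, the *high-order proximal operator* (HOPE) is
$$T_hx:=\operatorname*{argmin}_y\Big(\varphi(y)+\frac1{p\gamma}\|x-y\|^p\Big),\qquad h:=\gamma^{1/(p-1)},$$
and the optimal value is the *high-order Moreau envelope* (HOME). We index HOPE by $h$ because $h$ acts as a time step.

The ItsDEAL framework of Kabgani and Ahookhosh [4] minimizes HOME for $p\in(1,2]$, using approximate HOPE points supplied by a lower-level solver. The simplest upper-level rule moves to the supplied point. It generates an *inexact run*, that is, a sequence with
$$\|x^k-T_hx^{k-1}\|\le\delta_k,\qquad k\ge1.\tag{1.1}$$
Convergence analyses such as [4, 5, 9] control stationarity, function values, or the distance to a minimizer. We ask a different question: *how far can an inexact run drift from the exact one?* This matters whenever a method is stopped early, or when there are many minimizers.

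For $p=2$ and convex $\varphi$, the operator is nonexpansive, so the drift is at most $\sum_k\delta_k$ [11]. For other orders, the estimates we know of concern a single step. HOPE is shown to be $\frac12$-Hölder on bounded sets in [4], so an error $\delta$ could grow to order $\delta^{2^{-k}}$ after $k$ steps. For convex costs, Kabgani, Zamani, and Ahookhosh [6, Theorem 8] recently proved that HOPE is Lipschitz with a constant $L_p>1$. This still allows growth to $L_p^k\delta$.

There is a parallel gap in continuous time. HOPE is the implicit Euler step for the $p$-gradient flow
$$\|\dot x\|^{p-2}\dot x\in-\partial\varphi(x);\tag{1.2}$$
see [1]. For $p=2$, contraction and first-order error estimates are classical [1, 10, 12]. For $p\neq2$, Shimoyama [13] proved uniqueness by reparametrizing time. We are not aware of an earlier uniform Lipschitz bound, or of a first-order error estimate for nonsmooth $\varphi$, when $p\ne2$.

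### 1.1 Contribution

Set $C_p:=p/(2\sqrt{p-1})$. The paper has three main results.

**(i) (Expansion does not accumulate)** For convex $\varphi$, every $p>1$, and every $k$,
$$\|T_h^kx-T_h^kz\|\le C_p\|x-z\|+\Big(\frac p4+\frac{|p-2|}2\Big)\max\{\|x-T_hx\|,\|z-T_hz\|\}.\tag{1.3}$$
Theorem 3.1 also compares runs with different step sizes. This gives a $C_p$-Lipschitz flow and a first-order error estimate (Corollary 3.2).

**(ii) (Lower-level errors add up)** For convex $\varphi$ and $p\in(1,2]$, every inexact run satisfies
$$\sup_k\|x^k-T_h^kx^0\|\le 2K_p\Big(\|x^0-T_hx^0\|+\sum_j\delta_j\Big),\tag{1.4}$$
where $K_p$ depends only on $p$. This is a special case of a bound for weakly convex costs (Theorem 4.3 and Remark 4.4).

**(iii) (Sharpness)** For $1<p<2$, the constant $C_p$ cannot be lowered (Proposition 5.1). The step-length terms in (1.3) and (1.4) cannot be dropped, since the maps $T_h^k$ need not be uniformly equicontinuous (Theorem 5.2).

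### 1.2 Organization

Section 2 collects notation and one-step estimates. Section 3 treats convex costs, and Section 4 treats inexact runs for weakly convex costs. Section 5 proves sharpness, and Section 6 concludes. The three longest proofs are deferred to the appendices.

## 2 Preliminaries and notation

Let $q:=p/(p-1)$ and $J(g):=\|g\|^{q-2}g$, with $J(0)=0$. Then $J^{-1}(d)=\|d\|^{p-2}d$ and $C_p=\sqrt{pq}/2=q/(2\sqrt{q-1})$. We write $r_\pm:=\max\{\pm r,0\}$, and $\partial\varphi$ is the limiting subdifferential. Every HOPE point $y$ of $x$ satisfies
$$x-y=hJ(g),\qquad g\in\partial\varphi(y).\tag{2.1}$$
We call $\|g\|$ the *slope* of this step and $h\|g\|^{q-1}$ its *length*. For convex $\varphi$, HOPE is single-valued and is characterized by (2.1) [2, Proposition 12.15].

**Fact 2.1 (Subgradient inequality; see [4]).** If $\varphi$ is $\rho$-weakly convex and $g\in\partial\varphi(y)$, then $\varphi(u)\ge\varphi(y)+\langle g,u-y\rangle-\frac\rho2\|u-y\|^2$ for all $u$. Hence $\langle g-g',y-y'\rangle\ge-\rho\|y-y'\|^2$ whenever $g'\in\partial\varphi(y')$.

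**Assumption 2.2.** We have $p\in(1,2]$, the function $\varphi:\mathbb R^n\to\mathbb R$ is $\rho$-weakly convex and $G$-Lipschitz, and
$$\kappa:=\omega h\le\tfrac12,\qquad\text{where }\ \omega:=(q-1)\rho G^{q-2}.$$

Steps then have length at most $R=hG^{q-1}$. The inequality $\kappa<1$ reads $\gamma<\frac{p-1}\rho R^{p-2}$, which is the form of the parameter restriction in [4].

**Lemma 2.3 (One HOPE step).** Under Assumption 2.2, $T_hx$ is the unique solution $y$ of (2.1), and $T_h$ is Lipschitz with constant $C_p/(1-\kappa)$.

*Proof.* A minimizer exists by coercivity. Let $(y,g)$ and $(y',g')$ solve (2.1) for $x$ and $x'$, and put $w:=y-y'$. The case $g=g'$ is trivial, so assume $g\ne g'$. Then
$$x-x'=w+M(g-g'),\qquad M:=h\int_0^1DJ\big(g'+t(g-g')\big)\,dt .$$
Since $\|g\|^{q-2}I\preceq DJ(g)\preceq(q-1)\|g\|^{q-2}I$, we have $mI\preceq M\preceq(q-1)mI$ for some $m\in(0,hG^{q-2}]$. Kantorovich's inequality states that $\langle Nw,w\rangle\ge\frac{2\sqrt K}{1+K}\|Nw\|\|w\|$ for a positive definite $N$ with condition number at most $K$. Together with Fact 2.1, it gives
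$$\langle M^{-1}w,x-x'\rangle\ge(1-\kappa)\langle M^{-1}w,w\rangle\ge\frac{1-\kappa}{C_p}\|M^{-1}w\|\|w\|.$$
Both claims follow. ∎

We also use the envelope of order one, known as the Pasch–Hausdorff envelope [2]:
$$\psi_v(x):=\inf_u\big(\varphi(u)+v\|x-u\|\big).$$

**Lemma 2.4 (The envelope of order one).** Let $\varphi$ be proper, lsc, and convex, and let (2.1) be a step of slope $\nu$ and length $s$. Then:

**(a)** $\nu\le\operatorname{dist}(0,\partial\varphi(x))$;

**(b)** $\psi_v$ is finite and $v$-Lipschitz for $v\ge\nu$, and $\psi_\nu(y)=\varphi(y)$, $\psi_\nu(x)=\varphi(y)+\nu s$;

**(c)** $v\mapsto\psi_v(x)$ is nondecreasing and $s$-Lipschitz on $[\nu,\infty)$;

**(d)** if $\nu>0$, then $\|y-z\|^2\le\|x-z\|^2-s^2-\frac{2s}\nu\big(\varphi(y)-\psi_\nu(z)\big)$ for all $z$.

*Proof.* Monotonicity of $\partial\varphi$ gives (a). For $v\ge\nu$, the subgradient inequality gives
$$\varphi(y)+\langle g,z-y\rangle\le\psi_v(z)\le\varphi(y)+v\|z-y\|,$$
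which implies (b). The function in (c) is concave, nondecreasing, and at most $\psi_\nu(x)+s(v-\nu)$, which proves (c). For (d), insert the left inequality into
$$\|y-z\|^2=\|x-z\|^2-s^2+\tfrac{2s}\nu\langle g,z-y\rangle.\qquad∎$$

## 3 Stability of HOPE iterations for convex functions

We first compare two exact runs of the same total duration. Set $D_p:=\frac p4+\frac{|p-2|}2$.

**Theorem 3.1 (Comparison of two runs).** Let $p>1$ and let $\varphi$ be proper, lsc, and convex. Let $x^{i+1}=T_{h_i}x^i$ for $0\le i<k$ and $z^{j+1}=T_{h'_j}z^j$ for $0\le j<l$, where $\sum_ih_i=\sum_jh_j'>0$. Let $\bar h$ be the largest of these step sizes, and let $\bar v$ be the larger of the slopes of the two first steps. Then
$$\|x^k-z^l\|\le C_p\|x^0-z^0\|+D_p\,\bar h\,\bar v^{\,q-1}.\tag{3.1}$$

*Proof.* See Appendix A. ∎

Constant step sizes give (1.3). Comparing two runs on the lattice of index pairs goes back to Crandall and Liggett [3] and Kobayashi [7]. Our proof merges the steps of both runs in order of decreasing slope and records the resulting time lag in a Lyapunov function. It works without change in a Hilbert space.

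**Corollary 3.2 (The $p$-gradient flow of a convex function).** Let $p>1$, let $\varphi$ be proper, lsc, and convex, and let $\partial\varphi(x)$ and $\partial\varphi(z)$ be nonempty. For $t>0$, the limit $S_tx:=\lim_kT_{t/k}^kx$ exists, and
$$\|T_{t/k}^kx-S_tx\|\le D_p\frac tk\operatorname{dist}(0,\partial\varphi(x))^{q-1},\qquad\|S_tx-S_tz\|\le C_p\|x-z\|.$$

*Proof.* Apply Theorem 3.1 and Lemma 2.4(a) to two runs from $x$ with steps $t/k$ and $t/l$, where $l\ge k$. This gives the Cauchy property and, as $l\to\infty$, the first bound. The second follows from (1.3) as $k\to\infty$. ∎

## 4 Inexact HOPE iterations for weakly convex functions

Both errors and negative curvature can increase the slope, so the merging argument no longer applies. We instead compare an inexact run with the flow. Assumption 2.2 holds throughout this section, $C$ denotes constants depending only on $p$, and
$$b:=\frac{q-2}q\in[0,1),\qquad1-b^2=C_p^{-2},\qquad\frac{1+b}{1-b}=q-1.$$

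### 4.1 A metric adapted to the flow

For smooth $\varphi$, the vector field $-J(\nabla\varphi)$ is bounded and $\mathcal C^1$. Let $S_t$ be its flow, which solves (1.2). As in contraction analysis [8], we measure variations in a metric that depends on the point.

**Proposition 4.1 (Lipschitz continuity of the flow).** Let $\varphi\in\mathcal C^\infty$. Then $S_t$ is $C_pe^{\omega t}$-Lipschitz. Along a nonconstant trajectory, $u:=\|\nabla\varphi\|$ satisfies $(\log u)'\le\omega/(q-1)$.

*Proof.* A nonconstant trajectory never meets a critical point. Along it, put $H:=\nabla^2\varphi\succeq-\rho I$, $\mathsf n:=\nabla\varphi/u$, $\xi:=DS_t(x)\xi_0$, and $a:=\langle\mathsf n,\xi\rangle$. Then $(\log u)'=-u^{q-2}\langle H\mathsf n,\mathsf n\rangle\le\rho G^{q-2}$, and
$$\dot\xi=-u^{q-2}\big(H\xi+(q-2)\langle H\mathsf n,\xi\rangle\mathsf n\big),\qquad\dot a=-u^{q-2}\big(q\langle H\mathsf n,\xi\rangle-a\langle H\mathsf n,\mathsf n\rangle\big).$$
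Let $Q:=\|\xi\|^2-b^2a^2$ and $\zeta:=\xi+ba\,\mathsf n$. Since $q-2-b^2q=2b$, we obtain
$$\tfrac12\dot Q=-u^{q-2}\langle H\zeta,\zeta\rangle\le\rho G^{q-2}\|\zeta\|^2.$$
Moreover, $\|\zeta\|^2=(\|\xi\|^2-a^2)+(1+b)^2a^2\le(q-1)Q$. Hence $\dot Q\le2\omega Q$. Since $C_p^{-2}\|\xi\|^2\le Q\le\|\xi\|^2$, it follows that $\|DS_t(x)\|\le C_pe^{\omega t}$.

At a critical point, $\dot\xi=0$ if $q>2$ and $\dot\xi=-H\xi$ if $q=2$, so the same bound holds. ∎

### 4.2 Accumulation of lower-level errors

Replacing $\varphi$ by $\gamma\varphi$ normalizes $h=1$ and $\omega=\kappa$. For smooth $\varphi$ and a run (1.1), the points $y^k:=T_1x^k$ then satisfy
$$y^{k-1}-y^k=J(g_k)-e^k,\qquad g_k:=\nabla\varphi(y^k),\qquad\|e^k\|\le\delta_k.\tag{4.1}$$
Put $v_k:=\|g_k\|$, $s_k:=v_k^{q-1}$, and $\eta_k:=\kappa+\delta_k/s_k$, where $\delta_k/s_k:=\infty$ if $s_k=0$.

**Lemma 4.2 (Tracking under small relative errors).** Let $\varphi\in\mathcal C^\infty$ and $h=1$. Every sequence satisfying (4.1) has the following properties:

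**(a)** $(1-\kappa)s_k\le s_{k-1}+3(q-1)\delta_k$;

**(b)** if $\sum_{k=1}^N\eta_k\le\epsilon$, then $\|y^N-S_Ny^0\|\le Ls_0$. Here $\epsilon\in(0,1)$ and $L$ depend only on $p$.

*Proof.* See Appendix B. ∎

The main result of this section removes the smallness condition.

**Theorem 4.3 (Errors add up).** Let Assumption 2.2 hold. There is a constant $K_p$, depending only on $p$, for which the following statements hold.

**(a)** For $t>0$, the limit $S_tx:=\lim_kT^k_{t/k}x$ exists and is $C_pe^{\omega t}$-Lipschitz in $x$.

**(b)** Every inexact run satisfies
$$\|x^k-S_{kh}x^0\|\le K_p\frac{1+\kappa k}{(1-\kappa)^k}\,\mathcal E_k,\qquad\mathcal E_k:=\|x^0-T_hx^0\|+\sum_{j=1}^k\delta_j.$$

**(c)** If $\{z^k\}$ is a second inexact run, with corresponding quantity $\mathcal E'_k$, then
$$\|x^k-z^k\|\le\frac{C_p\|x^0-z^0\|+K_p(1+\kappa k)(\mathcal E_k+\mathcal E_k')}{(1-\kappa)^k}.$$

For $p=2$, the factor $(1-\kappa)^{-k}=(1-\rho\gamma)^{-k}$ is the usual effect of negative curvature.

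*Proof.* We first prove (b) for smooth $\varphi$ and $h=1$, with $S_t$ the classical flow. Fix a horizon $K$, and put $\lambda:=(1-\kappa)^{-1}\ge e^\kappa$, $E:=\sum_{j\le K}\delta_j$, and $\tilde s_k:=\lambda^{-k}s_k$. Lemma 4.2(a) gives
$$\tilde s_k\le\tilde s_{k-1}+C\delta_k,\qquad\text{hence}\qquad\tilde s_k\le s_0+CE.\tag{4.2}$$

Define epochs $0=k_0<\dots<k_m=K$ as follows. Let $k_{i+1}$ be the first $k\in(k_i,K]$ with $\sum_{j=k_i+1}^k\eta_j>\epsilon$, or $K$ if there is none. Let $E_i:=\sum_{j=k_i+1}^{k_{i+1}}\delta_j$.

Lemma 4.2(b) covers all steps of an epoch except the last. Since $\kappa(k_{i+1}-k_i)\le\epsilon+\frac12$, Lemma 4.2(a) and Proposition 4.1 show that the sequence and the flow each move by at most $C(s_{k_i}+E_i)$ in the last step. Thus
$$\|y^{k_{i+1}}-S_{k_{i+1}-k_i}y^{k_i}\|\le C(s_{k_i}+E_i).$$
Transporting these differences to time $K$ by Proposition 4.1 and summing, we get
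$$\|y^K-S_Ky^0\|\le C\lambda^K\Big(E+\sum_{i<m}\tilde s_{k_i}\Big).$$

Each epoch with $i\le m-2$ is of at least one of two kinds.

- It satisfies $\kappa(k_{i+1}-k_i)>\epsilon/2$. There are at most $2\kappa K/\epsilon$ such epochs, and for them we use $\tilde s_{k_{i+1}}\le s_0+CE$.
- Its relative errors $\delta_j/s_j$ sum to more than $\epsilon/2$. Then it contains an index $j$ with $s_j\le2E_i/\epsilon$, and (4.2) gives $\tilde s_{k_{i+1}}\le CE_i$.

Therefore $\sum_{i<m}\tilde s_{k_i}\le C(1+\kappa K)(s_0+E)$. Finally, $\|x^K-y^K\|=s_K\le\lambda^K(s_0+CE)$ and $\|S_Ky^0-S_Kx^0\|\le C_p\lambda^Ks_0$. This proves (b) in the smooth case.

In general, let $\varphi^{(r)}$, $r\in\mathbb N$, be standard mollifications converging uniformly to $\varphi$. They satisfy Assumption 2.2 with the same constants. Their HOPE points $T_h^{(r)}x$ are bounded, and every cluster point minimizes the limiting subproblem, so $T^{(r)}_hx\to T_hx$. By Lemma 2.3, any fixed number of iterations converges as well.

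For $k\ge2\omega t$, the smooth case gives
$$\big\|(T^{(r)}_{t/k})^kx-S_t^{(r)}x\big\|\le K_p(1+\omega t)e^{2\omega t}G^{q-1}\,t/k,$$
uniformly in $r$. Hence $\{S^{(r)}_tx\}_r$ is a Cauchy sequence, and its limit equals $\lim_kT^k_{t/k}x$. Proposition 4.1 now yields (a).

A finite inexact run for $\varphi$ is an inexact run for $\varphi^{(r)}$ with errors $\delta_j+o(1)$, so (b) passes to the limit. Assertion (c) follows from (a), (b), and the triangle inequality. ∎

**Remark 4.4 (Scope of the estimate).**

**(a)** Lipschitz continuity is not essential in Theorem 4.3(c). Let $\varphi$ be proper, lsc, $\rho$-weakly convex, and bounded below by $\varphi^*$. For each of the finitely many pairs $(y,g)$ in (2.1) used by the two runs, set
$$P(u):=\varphi(y)+\langle g,u-y\rangle-\tfrac\rho2\|u-y\|^2 .$$
Let $\tilde\varphi$ be the maximum of $\varphi^*$ and these functions. It is $\rho$-weakly convex, and $g\in\partial\tilde\varphi(y)$ for every pair. Since $\|\nabla P\|^2=\|g\|^2+2\rho(\varphi(y)-P)$, it is $G$-Lipschitz with
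$$G^2:=\max_{(y,g)}\big(\|g\|^2+2\rho(\varphi(y)-\varphi^*)\big).$$
By Lemma 2.3, Theorem 4.3(c) holds with this $G$ whenever $\kappa\le\frac12$. If $\rho=0$, we may omit $\varphi^*$ and have $\kappa=0$. This proves (1.4) for every proper lsc convex $\varphi$.

**(b)** For convex $\varphi$, damped steps $x\mapsto x+\theta(T_hx-x)$ with a fixed $\theta\in(0,1)$ are also covered. Indeed, HOME with time step $(1-\theta)h$ is convex and has gradient $g$ at $y+(1-\theta)hJ(g)$. The damped step is therefore the HOPE step of that envelope with time step $\theta h$.

## 5 Sharpness of the estimates

**Proposition 5.1 (Optimality of $C_p$).** Let $1<p<2$ and $C'<C_p$. There are a convex Lipschitz function on $\mathbb R^2$ and a time $t>0$ such that $S_t$ is not $C'$-Lipschitz. Consequently, (1.3) fails with $C'$ in place of $C_p$, whatever constant multiplies the step length.

*Proof.* Let $m:=\sqrt{q-1}>1$, $0<\alpha_0<\pi/(2m)$, and $\mathsf n:=(\cos\alpha,\sin\alpha)$. Let $^\perp$ denote rotation by $\pi/2$. For $\alpha\in[0,\alpha_0]$, define
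$$g(\alpha):=(\cos m\alpha)^{-1/m^2}\mathsf n,\qquad X(\alpha):=-m\cos(m\alpha)\,\mathsf n+\sin(m\alpha)\,\mathsf n^\perp,$$
and let $\varphi(x):=\max_{\alpha}\langle g(\alpha),x\rangle$. Differentiation gives
$$X'=(m^2-1)\sin(m\alpha)\,\mathsf n,\qquad g'=-\frac{\|g\|}{m\cos m\alpha}X^\perp.$$
Thus $\langle X^\perp,X'\rangle<0$ for $\alpha>0$, and the polar angle of $X$ decreases strictly from $\pi$. By the formula for $X$, this angle stays above $\pi/2$. Hence $\langle g'(\beta),X(\alpha)\rangle$ has the sign of $\alpha-\beta$.

It follows that $\nabla\varphi(rX(\alpha))=g(\alpha)$ for $r>0$, so $\varphi$ is smooth on the open cone $\{rX(\alpha):r>0,\ 0<\alpha<\alpha_0\}$. The mollified vector fields converge in $\mathcal C^1_{\rm loc}$ there. Therefore $S_t$ agrees with classical solutions that remain in this cone.

Put $t(\alpha):=\frac{m^2-1}{2m}\cos^2(m\alpha)$ and $Z(t(\alpha)):=X(\alpha)$. Then $\dot Z=-\mathsf n/\cos m\alpha=-J(g)$, so $Z$ solves (1.2). By homogeneity, so does $t\mapsto rZ(t/r)$. Its derivative with respect to $r$ at $r=1$ is
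$$\xi(\alpha)=Z-t\dot Z=-C_p\cos(m\alpha)\,\mathsf n+\sin(m\alpha)\,\mathsf n^\perp,$$
because $C_p=(m^2+1)/(2m)$.

For $0<\alpha_2<\alpha_1<\alpha_0$, the Lipschitz constant of $S_{t(\alpha_2)-t(\alpha_1)}$ is therefore at least $\|\xi(\alpha_2)\|/\|\xi(\alpha_1)\|$. This ratio tends to $C_p$ as $\alpha_2\to0$ and $\alpha_1,\alpha_0\to\pi/(2m)$. The last claim follows by taking $h=t/k\to0$, since the step lengths then vanish. ∎

Although the flow is Lipschitz, the iteration can be arbitrarily sensitive at scales below its step length.

**Theorem 5.2 (Sensitive dependence below the step length).** Let $1<p<2$ and $h=1$. There are a convex, coercive, $1$-Lipschitz function $\varphi:\mathbb R^2\to\mathbb R$, distinct minimizers $x_0$ and $z_0$, points $x_k,z_k$, and constants $c,C>0$ such that
$$T_1x_{k+1}=x_k,\qquad T_1z_{k+1}=z_k,\qquad\|x_k-z_k\|\le Ce^{-ck^{1/6}}\qquad(k\ge0).$$

*Proof.* See Appendix C. ∎

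In particular, consider the run from $x_{k+1}$ whose lower-level solver returns $z_k$ instead of $x_k$ and is exact afterwards. Its only error tends to zero as $k\to\infty$, yet it ends at $z_0$ instead of $x_0$. This cannot happen for $p=2$.

## 6 Concluding remarks

For $1<p<2$, the effect of lower-level errors has two regimes. A tiny error can be amplified by an arbitrarily large factor, even for a convex cost. The drift nevertheless stays within a constant multiple of the first step length plus the sum of the errors, apart from the growth due to negative curvature.

The results concern prescribed upper-level steps. They do not cover line searches, which may accept different step sizes in two runs. For $p>2$, we have treated only exact runs on convex costs, and we have not shown that $C_p$ is optimal.

## Appendix A. Deferred proof of Section 3

### Proof of Theorem 3.1

Let $v_i$ and $v'_j$ be the slopes of the steps leaving $x^i$ and $z^j$. By Lemma 2.4(a), both sequences are nonincreasing. If $\bar v=0$, neither run moves, so assume $\bar v>0$. Put $t_i:=\sum_{m<i}h_m$, $t'_j:=\sum_{m<j}h'_m$, and $\bar s:=\bar h\bar v^{q-1}$. Let $\Lambda$ be the right-hand side of (3.1).

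To a state $(i,j,v)$ we attach
$$W:=\|x^i-z^j\|,\qquad A:=\frac{\psi_v(x^i)-\psi_v(z^j)}v,\qquad Y:=A+(t_i-t'_j)v^{q-1},$$
and the Lyapunov function
$$V:=W^2-A^2+C_p^{-2}Y^2.$$

Start at $(0,0,\bar v)$, where $V\le\|x^0-z^0\|^2$. As long as $i<k$, $j<l$, and $\max\{v_i,v_j'\}>0$, repeat two moves. First *lower* $v$ continuously to $\max\{v_i,v'_j\}$. Then *advance* by one step a run whose slope equals $v$. By Lemma 2.4(b), $|A|\le W$ throughout, and hence $|Y|\le C_p\sqrt V$.

*Advancing.* Suppose that $i$ advances by a step of length $s=h_iv^{q-1}$. By Lemma 2.4(b), the new value of $A$ is $A^+=A-s$, so $Y$ is unchanged. By Lemma 2.4(d),
$$(W^+)^2-(A^+)^2\le W^2-(A^++s)^2=W^2-A^2.$$
Thus $V$ does not increase. Advancing $j$ is symmetric.

*Lowering.* Write $v=\bar ve^{-\tau}$ and $\sigma:=\bar se^{-(q-1)\tau}$. Both pending steps have length at most $\sigma$. By Lemma 2.4(c), for almost every $\tau$,
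$$A'=A+\eta,\qquad Y'=qA-(q-1)Y+\eta,\qquad|\eta|\le\sigma.$$
Using $C_p^{-2}q=4/p$ and $C_p^{-2}(q-1)=4/p^2$, we obtain
$$\tfrac12V'=-\Big(A-\frac2pY\Big)^2-\eta\Big(A-\frac2pY\Big)+\frac{2(p-2)}{p^2}\eta Y.$$
Therefore $V'\le\frac12\sigma^2+\beta\sigma\sqrt V$, where $\beta:=4|p-2|C_p/p^2$.

We have $\int_0^\infty\sigma=(p-1)\bar s$ and $\int_0^\infty\sigma^2=(p-1)\bar s^2/2$. Combining the two moves gives
$$V\le U:=\|x^0-z^0\|^2+\frac{p-1}4\bar s^2+\int_0^\tau\beta\sigma\sqrt V .$$
Since $(\sqrt U)'\le\beta\sigma/2$, it follows that
$$|Y|\le C_p\sqrt V\le C_p\Big(\|x^0-z^0\|+\frac{\sqrt{p-1}}2\bar s+\frac{\beta(p-1)}2\bar s\Big)=\Lambda.\tag{A.1}$$

*Termination.* If both slopes vanish, both runs rest at minimizers. Then $A=0$ and $\|x^k-z^l\|=W\le\sqrt V\le\Lambda$.

Otherwise one run finishes first, and by symmetry we may assume $i=k$ and $j<l$. At that moment $\psi_v(x^k)=\varphi(x^k)$. From then on, define
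$$A:=\frac{\varphi(x^k)-\psi_v(z^j)}v,$$
and continue by lowering $v$ to $v'_j$ and advancing $j$. Since $\varphi\ge\psi_v$, the computations for both moves remain valid, and $A\ge-W$. Hence (A.1) persists as long as $A\le W$. We stop as soon as $A\ge W$, or $j=l$, or $v'_j=0$.

Suppose that $A\ge W$ at the stop. We still have $Y\le\Lambda$, because $Y$ is continuous under lowering and unchanged by advancing. The remaining steps have slopes at most $v$, so
$$\|x^k-z^l\|\le W+(t_k-t'_j)v^{q-1}\le Y\le\Lambda.$$

Suppose instead that $A<W$ at the stop. If $j=l$, then $Y=A$. If $v'_j=0$, then $z^j$ is a minimizer, so $0\le A\le Y$. In both cases $z^j=z^l$ and
$$V\ge W^2-(1-C_p^{-2})A^2\ge C_p^{-2}W^2.$$
Now (A.1) gives $\|x^k-z^l\|=W\le\Lambda$. ∎

## Appendix B. Deferred proof of Section 4

### Proof of Lemma 4.2

Put $d_k:=y^{k-1}-y^k$, and note that $\rho s_k\le\kappa v_k/(q-1)$.

**(a)** The claim is trivial if $\delta_k\ge s_k$. Otherwise let $r:=\delta_k/s_k<1$. By (4.1),
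$$0<\|d_k\|\le(1+r)s_k,\qquad\langle g_k,d_k\rangle\ge(1-r)v_ks_k.\tag{B.1}$$
Fact 2.1 gives
$$v_{k-1}\ge\frac{\langle g_k,d_k\rangle}{\|d_k\|}-\rho\|d_k\|\ge v_k\Big(1-3r-\frac\kappa{q-1}\Big).$$
The inequality $(1-t)_+^{q-1}\ge1-(q-1)t$ completes the proof.

**(b)** Let $\epsilon:=L^{-2}$, with $L$ large. The constants $C$ below do not depend on $L$ once $L$ exceeds a threshold depending on $p$.

We may assume $N\ge1$. Then $s_1,\dots,s_N>0$, and $s_0>0$ by (a). The rescaling $\varphi\mapsto s_0^{-p}\varphi(s_0\,\cdot)$ preserves $\kappa$ and $\eta_k$, so we may assume $s_0=v_0=1$. Then $G\ge1$ and $\rho N\le\kappa N\le\epsilon$.

*Step 1: effective slopes.* By Fact 2.1, (B.1), and (a),
$$(1-C\eta_k)v_k^q\le\varphi(y^{k-1})-\varphi(y^k)\le v_{k-1}\|d_k\|+\tfrac\rho2\|d_k\|^2\le(1+C\eta_k)v_{k-1}^q.$$
Define $a_k>0$ by $a_k^q:=\varphi(y^{k-1})-\varphi(y^k)$. The sequence $v_0,a_1,v_1,\dots,a_N,v_N$ starts at $1$, and the positive increments of its logarithm sum to at most $C\epsilon$. Its terms are therefore at most $2$, and its powers $q$ and $q-2$ have total variation at most $C$. Consequently $\|d_k\|\le C$ and
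$$\sum_{k=1}^N\sigma_k\le C,\qquad\sigma_k:=|a_k^q-v_k^q|+|a_k^{q-2}-v_k^{q-2}|+\delta_k.$$

*Step 2: a differential inequality.* Let $y(t)$ and $F(t)$ be the piecewise linear interpolants of $y^k$ and $\varphi(y^k)$, and let $a(t):=a_k$ on $(k-1,k]$. Put
$$z(t):=S_ty^0,\qquad u:=\|\nabla\varphi(z)\|,\qquad w:=y-z,\qquad\Delta:=F-\varphi(z).$$
Then $\Delta(0)=0$ and $\dot\Delta=u^q-a^q$. By Proposition 4.1, the total increase of $\log u$ on $[0,N]$ is at most $\epsilon$, so $u\le2$.

Suppose that $\|w\|$ reaches $L$ for the first time at $\tau\le N$. Let $t\in(k-1,k]$ with $t\le\tau$, and put $\theta:=k-t$. Both $y^{k-1}$ and $y^k$ lie within $L+C$ of $z(t)$. Applying Fact 2.1 at $z(t)$ and at $y^k$ gives
$$\begin{aligned}\langle\nabla\varphi(z),w\rangle&\le\Delta+\tfrac\rho2(L+C)^2,\\ \langle g_k,z-y^k\rangle&\le-\Delta+\theta a_k^q+\tfrac\rho2(L+C)^2.\end{aligned}\tag{B.2}$$
Since $v_k\le(1+C\epsilon)a_k$ and $\epsilon L\le1$, there is a constant $R\in[L,L+C]$ such that, on $(0,\tau]$,
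$$\Delta_+\le R\hat a,\qquad\Delta_-\le R\hat u,\qquad\text{where }\ \hat a:=a+\rho R,\quad\hat u:=u+\rho R.\tag{B.3}$$
Here $\hat a,\hat u\le C$, so $|\Delta|\le CL$.

We have $w=y^k-z+\theta d_k$ and $\dot w=-v_k^{q-2}g_k+e^k+u^{q-2}\nabla\varphi(z)$. Using (B.2) and $\langle g_k,d_k\rangle\ge v_k^q-v_k\delta_k$, we obtain
$$\tfrac12\big(\|w\|^2\big)'\le(u^{q-2}-a^{q-2})\Delta+CL\sigma_k+C\rho L^2.\tag{B.4}$$

*Step 3: integration.* Concavity of $r\mapsto r^b$, used at $\hat a^q\ge a^q$ and at $\hat u^q\ge u^q$, gives
$$u^{q-2}\le\hat a^{q-2}+b\hat a^{-2}\dot\Delta,\qquad a^{q-2}\le\hat u^{q-2}-b\hat u^{-2}\dot\Delta.$$
By (B.3),
$$\Delta_+(\hat a^{q-2}-a^{q-2})\le R(\hat a^{q-1}-a^{q-1})\le C\rho L^2,$$
and likewise $\Delta_-(\hat u^{q-2}-u^{q-2})\le C\rho L^2$. Hence
$$(u^{q-2}-a^{q-2})\Delta\le\frac b2\Big(\hat a^{-2}(\Delta_+^2)'+\hat u^{-2}(\Delta_-^2)'\Big)+C\rho L^2.\tag{B.5}$$

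Integration by parts gives
$$\int_0^\tau\hat a^{-2}(\Delta_+^2)'\,dt=\frac{\Delta_+(\tau)^2}{\hat a(\tau)^2}+\sum_{1\le k<\tau}\Delta_+(k)^2\big(\hat a(k)^{-2}-\hat a(k+1)^{-2}\big).$$
By (B.3), the $k$-th summand is at most $2R^2(\log(a_{k+1}/a_k))_+$, so the sum is at most $C\epsilon R^2$. In the same way,
$$\int_0^\tau\hat u^{-2}(\Delta_-^2)'\,dt\le\frac{\Delta_-(\tau)^2}{\hat u(\tau)^2}+2\epsilon R^2.$$

At most one of the two boundary terms is nonzero, and it is at most $R^2$. Integrating (B.4) and using (B.5) now yields
$$L^2\le bR^2+C\epsilon R^2+CL+C\rho NL^2\le bL^2+CL.$$
Since $b<1$, this is false for large $L$. Thus $\|w(N)\|<L$. ∎

## Appendix C. Deferred proof of Section 5

### Proof of Theorem 5.2

We prescribe two backward runs and interpolate them by a supremum of affine functions. The direction of the first run oscillates slightly, and the difference between the runs turns in step with this oscillation.

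Fix an integer $j_0$, sufficiently large in terms of $p$. Split $\{0,1,2,\dots\}$ into consecutive blocks $I_j$ of size $j$, for $j\ge j_0$. Put $\alpha_j:=j^{-2/3}$. Let $\mathbf u_j:=(1,0)$ for even $j$ and $\mathbf u_j:=(0,1)$ for odd $j$.

*Step 1: the first run.* For $k=\min I_j+i$ with $0\le i<j$, define
$$\mathsf n_k:=\cos(\tfrac\pi4-\alpha_j)\mathbf u_j+\sin(\tfrac\pi4-\alpha_j)\mathbf u_{j+1},\qquad v_k:=1-j^{-1/4}+ij^{-3},\qquad\tau_k:=\tfrac12j^{-3}.$$
Let $g_k:=v_k\mathsf n_k$ and $s_k:=v_k^{q-1}$. For large $j_0$, we have $v_k,s_k\in[\frac34,1]$. Starting from $x_0:=0$ and $f_0:=0$, set
$$x_{k+1}:=x_k+s_k\mathsf n_k,\qquad f_{k+1}:=f_k+s_k(v_k+\tau_k),\qquad\ell_k:=f_k+\langle g_k,\cdot-x_k\rangle.$$

For $m<k$, we claim that
$$v_k\ge\langle g_k,\mathsf n_m\rangle\ge v_m+2\tau_m.\tag{C.1}$$
This is immediate within a block. If $m\in I_j$ and $k$ lies in a later block, the angle between $\mathsf n_m$ and $\mathsf n_k$ is at most $2\alpha_j$. For large $j_0$, it follows that
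$$\langle g_k,\mathsf n_m\rangle\ge1-(j+1)^{-1/4}-2j^{-4/3}\ge1-j^{-1/4}+j^{-2}\ge v_m+2\tau_m.$$

By (C.1), for $l>k$ and for $l<k$, respectively,
$$f_l-\ell_k(x_l)=\sum_{m=k}^{l-1}s_m\big(v_m+\tau_m-\langle g_k,\mathsf n_m\rangle\big)\ge\tfrac12(l-k)\tau_k,$$
$$f_l-\ell_k(x_l)=\sum_{m=l}^{k-1}s_m\big(\langle g_k,\mathsf n_m\rangle-v_m-\tau_m\big)\ge\tfrac12\sum_{m=l}^{k-1}\tau_m.$$
Since $\tau_m$ is nonincreasing, we conclude that
$$f_l-\ell_k(x_l)\ge\tfrac14\big(|l-k|\tau_k+\tau_l\big)\qquad(l\ne k).\tag{C.2}$$

*Step 2: the second run.* For $k\in I_j$, let $B_j:=I-(2-p)\mathsf n_k\mathsf n_k^\top$ and $|w|_j^2:=\langle B_jw,w\rangle$. Then $(p-1)\|w\|^2\le|w|_j^2\le\|w\|^2$. With $\beta:=(2-p)/4$,
$$\log\frac{|\mathbf u_{j+1}|_j}{|\mathbf u_j|_j}\ge\tfrac12\big(|\mathbf u_{j+1}|_j^2-|\mathbf u_j|_j^2\big)=\tfrac{2-p}2\sin2\alpha_j\ge2\beta\alpha_j.$$

Put $r_j:=\exp(-3\beta j^{1/3})$, so that $0\le\log(r_j/r_{j+1})\le\beta\alpha_j$. For $j>j_0$, set $w_{\min I_j}:=r_j\mathbf u_j$. Choose $w_0\perp\mathsf n_0$ with $|w_0|_{j_0}=r_{j_0}|\mathbf u_{j_0}|_{j_0}$.

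To fill in the block $I_j$, identify $(\mathbb R^2,|\cdot|_j)$ linearly and isometrically with $\mathbb C$. The quotient $w_{\min I_{j+1}}/w_{\min I_j}$ equals $e^{a_j+\mathrm i\phi_j}$, with $\beta\alpha_j\le a_j\le C$ and $|\phi_j|\le\pi$. Define
$$w_{k+1}:=\zeta_jw_k\quad(k\in I_j),\qquad\zeta_j:=e^{(a_j+\mathrm i\phi_j)/j}.$$
For large $j_0$,
$$\operatorname{Re}\zeta_j\ge(1+\beta j^{-5/3})\Big(1-\frac{\pi^2}{2j^2}\Big)\ge1+j^{-2}.$$
Hence, for $k\in I_j$,
$$\|w_k\|,\|w_{k+1}\|\le Cr_j,\qquad\langle B_j(w_{k+1}-w_k),w_k\rangle\ge(p-1)j^{-2}r_j^2.$$

Set $z_k:=x_k+w_k$ and $\xi_k:=J^{-1}(z_{k+1}-z_k)-g_k$. The derivative of $J^{-1}$ at $s_k\mathsf n_k$ is $s_k^{p-2}B_j$, so
$$\xi_k=s_k^{p-2}B_j(w_{k+1}-w_k)+O(r_j^2).$$
Thus $\|\xi_k\|\le Cr_j$ and $\langle\xi_k,w_k\rangle\ge(p-1)j^{-2}r_j^2-Cr_j^3$. Since $r_j$ decays faster than every power of $j$, a large $j_0$ ensures
$$\langle\xi_k,w_k\rangle\ge0,\qquad\|w_k\|,\|\xi_k\|\le\tau_k/16\qquad(k\ge0).\tag{C.3}$$

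*Step 3: the function.* Let $\ell'_k:=\ell_k+\langle\xi_k,\cdot-z_k\rangle$ and
$$\varphi:=\sup\Big\{\tfrac12(\|\cdot\|-1)_+,\ \ell_k,\ \ell'_k\ :\ k\ge0\Big\}.$$
We show that $\varphi(y)=\ell_l(y)$ for $y\in\{x_l,z_l\}$ by checking each kind of piece.

- For $k=l$, we have $\ell'_l(z_l)=\ell_l(z_l)$, and $\ell'_l(x_l)\le\ell_l(x_l)$ by (C.3).
- For $k\ne l$, we have $\|y-z_k\|\le2|l-k|$. By (C.2) and (C.3),
$$\ell_l(y)-\max\{\ell_k(y),\ell'_k(y)\}\ge\tfrac14\big(|l-k|\tau_k+\tau_l\big)-2\|w_l\|-2|l-k|\,\|\xi_k\|>0.$$
- We have $f_l\ge\frac9{16}l$ and $\ell_0(x_0)=\ell_0(z_0)=0$. Hence $\ell_l(y)\ge l/2\ge\frac12(\|y\|-1)_+$.

Every piece is convex and $1$-Lipschitz, and $\varphi(0)=0$. Thus $\varphi$ is convex and $1$-Lipschitz. It is also nonnegative and coercive, and the distinct points $x_0$ and $z_0$ minimize it.

Finally, $g_k\in\partial\varphi(x_k)$ and $g_k+\xi_k\in\partial\varphi(z_k)$, so (2.1) gives $T_1x_{k+1}=x_k$ and $T_1z_{k+1}=z_k$. If $k\in I_j$, then $k\le j^2$, and therefore $\|x_k-z_k\|\le Cr_j\le C\exp(-3\beta k^{1/6})$. ∎
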